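# A Short Proof of the Error Bound for the Unit Circle Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Kakizaki, Fukuchi and Sakuma (2017), which bounds the γ error of their differentially private χ² test by a quantity exponentially small in $\sqrt N$. We write the test statistic as $v^2/(1-u^2)$, where $u$ and $v$ are affine in the cell counts. In these coordinates the unit circle and the sensitivity can be read off directly, and the error bound follows from one Laplace tail probability. We obtain the original constants, and the bound holds for each individual data set.

## 1. Introduction

A test of independence can disclose information about the people whose records it uses, as is well documented in genetic association studies (Homer et al., 2008). Differential privacy (Dwork et al., 2006) limits this disclosure by randomizing the test, at some cost in power.

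Private χ² tests add noise either to the cell counts (Johnson & Shmatikov, 2013; Gaboardi et al., 2016) or to the statistic (Uhler et al., 2013; Sei & Ohsuga, 2021). The *unit circle mechanism* of Kakizaki, Fukuchi and Sakuma (2017), hereafter KFS, is of the second kind. It maps the elliptical boundary of the acceptance region to the unit circle and perturbs the distance from the origin. The same elliptical region is used by Simmons & Berger (2016) to compute neighbor distances, and by Grimes (2022) to measure the fragility of trial results.

The main result of KFS is their Theorem 7. It bounds the probability that the mechanism accepts a table whose statistic exceeds the threshold by more than γ. The only earlier proof we know is theirs, and it has five stages, each with its own appendix. They show that the quadratic equation $\chi^2=\tau$ defines an ellipse, construct an affine map to the circle, identify the rejection region with the exterior, bound the sensitivity, and estimate the error. We have not seen those supplementary appendices, so our comparison is with the argument as laid out in the body of their paper.

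We simplify this argument in two ways. First, we never expand or classify a conic. The numerator of χ² is already a square and its denominator is a difference of two squares. This gives one identity (Lemma 1), which replaces the first three stages and also expresses the radius exactly in terms of χ². Second, the sensitivity needs no matrix computation. One record moves the transformed table by one of two explicit vectors, up to sign (Lemma 2). The error bound (Theorem 1) then uses only Lemma 1 and the Laplace distribution function.

The mechanism, the γ error and the idea of comparing a radial gap with the noise scale are due to KFS. Our formula for the radius is implicit in the form of their bound. Our coordinates come from the classical fact that χ² is $N$ times a squared correlation (see Bishop et al., 1975). What we add is the direct derivation, which assumes no result of KFS.

## 2. Preliminaries

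### 2.1. χ² Test of Independence

A data set $S$ consists of $N$ observations of two binary variables $(X_0,X_1)$, counted as follows.

| | $X_1=1$ | $X_1=0$ | total |
|---|---|---|---|
| $X_0=1$ | $c_{11}$ | $c_{10}$ | $M_1$ |
| $X_0=0$ | $c_{01}$ | $c_{00}$ | $M_0$ |
| total | $N_1$ | $N_0$ | $N$ |

When the four marginals are positive, the test statistic is

$$\chi^2(S)=\frac{N\,(c_{11}N_0-c_{10}N_1)^2}{M_1M_0N_1N_0}. \tag{1}$$

The non-private test at level $\alpha\in(0,1)$ returns $\mathsf{rej}$ if $\chi^2(S)>\tau_\alpha$ and $\mathsf{acc}$ otherwise. Here $\tau_\alpha$ is the upper α quantile of the χ² distribution with one degree of freedom.

### 2.2. Differential Privacy

As in KFS, the column sums $N_0,N_1>0$ are public. Two data sets with these column sums are *adjacent* if they differ in one record. A mechanism $\mathcal M$ is *ε-differentially private* (ε-DP) if $\Pr[\mathcal M(S)\in Y]\le e^\epsilon\Pr[\mathcal M(S')\in Y]$ for all adjacent $S,S'$ and all measurable $Y$.

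We write $\mathrm{Lap}(s)$ for a variable with density $e^{-|x|/s}/(2s)$. Integration gives

$$\Pr[\mathrm{Lap}(s)\le -g]=\tfrac12e^{-g/s}\qquad(g\ge0). \tag{2}$$

## 3. Power of the Private Test

Consider a private test $\mathcal M$ with threshold $\hat\tau$ on the χ² scale. Its *γ error* is

$$E(\hat\tau,\gamma,\mathcal M)=\sup_P\ \Pr_{S\sim P}\big[\mathcal M(S)=\mathsf{acc}\ \big|\ \chi^2(S)>\hat\tau+\gamma\big],$$

where $P$ ranges over the alternatives under which the conditioning event has positive probability. KFS treat the four marginals as public and state their bound in terms of them. Accordingly, probabilities over $S$ are conditional on the marginals.

Splitting on the event $\chi^2(S)>\hat\tau+\gamma$ gives, for each alternative,

$$\Pr[\mathcal M(S)=\mathsf{acc}]\le E(\hat\tau,\gamma,\mathcal M)+\Pr[\chi^2(S)\le\hat\tau+\gamma].$$

The last term is the type-II error of a non-private test, so the task is to bound $E$. KFS do this for the calibrated threshold $\hat\tau_\alpha$, which their power analysis assumes to exceed $\tau_\alpha$.

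## 4. Unit Circle Mechanism

### 4.1. Geometry of the Test Statistic

Put

$$u=\frac{2(c_{11}+c_{10})-N}{N},\qquad v=\frac{2(c_{11}N_0-c_{10}N_1)}{\sqrt{NN_0N_1}},\qquad w=\frac{4M_1M_0}{N^2}.$$

For $\tau>0$, define the affine map $V_\tau(c_{11},c_{10})=(u,\,v/\sqrt\tau)$ and the *radius* $R_\tau(S)=\|V_\tau(c_{11},c_{10})\|_2$.

**Lemma 1.** *If the marginals are positive, then $0<w\le1$ and*

$$R_\tau(S)=r_\tau\big(\chi^2(S)\big),\qquad\text{where}\quad r_\tau(x)=\sqrt{1-w+wx/\tau}. \tag{3}$$

*Moreover, every affine map that carries the conic $\chi^2=\tau$ (with denominators cleared) onto the unit circle has norm $R_\tau$.*

Appendix A contains the proof. The second assertion shows that $R_\tau$ is exactly the statistic of KFS. The first says that its square is a weighted average of $1$ and $\chi^2/\tau$. In particular, $R_\tau>1$ if and only if $\chi^2>\tau$.

### 4.2. Privacy Analysis

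KFS scale their noise by

$$\Delta_\tau=2\sqrt{\frac{(N_0^2+N_1^2)N+2\tau N_0N_1}{\tau N_0N_1N^2}}
=\sqrt{\frac8{N^2}+\frac4{\tau N}\Big(\frac{N_0}{N_1}+\frac{N_1}{N_0}\Big)}. \tag{4}$$

**Lemma 2.** *Adjacent data sets satisfy $|R_\tau(S)-R_\tau(S')|\le\Delta_\tau$. Hence $\hat d(S)=R_\tau(S)+\mathrm{Lap}(\Delta_\tau/\epsilon)$ is ε-DP.*

Appendix B contains the proof. The mechanism compares $\hat d(S)$ with values simulated under independence.

**Algorithm 1** (unit circle mechanism of KFS). The inputs are $S$, α, ε and a number $m$ of simulations. Set $\tau=\tau_\alpha$.

1. Compute $\hat d(S)$.
2. For $k=1,\dots,m$, draw a data set $S^k$ of size $N$ with cell probabilities $M_pN_q/N^2$. Compute $\hat d(S^k)$ using its own column sums and fresh noise.
3. Return $\mathsf{rej}$ if fewer than $\alpha m$ indices satisfy $\hat d(S^k)\ge\hat d(S)$. Otherwise return $\mathsf{acc}$.

Simulated tables with an empty column may be handled by any fixed rule. If the probabilities in step 2 are fixed public inputs, as KFS assume, then steps 2 and 3 only post-process $\hat d(S)$, and the algorithm is ε-DP. This guarantee does not cover the publication of the marginals themselves.

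### 4.3. Utility Analysis

Let $\mathcal U_{\tau,t}$ be the test that accepts exactly when

$$R_\tau(S)+\mathrm{Lap}(\Delta_\tau/\epsilon)\le t.$$

By Lemma 1, its threshold on the χ² scale is $\hat\tau$ when $t=r_\tau(\hat\tau)$: without noise, it would then reject exactly when $\chi^2(S)>\hat\tau$.

Once its simulation has been run, Algorithm 1 is $\mathcal U_{\tau_\alpha,t}$, where $t$ is the $\lceil\alpha m\rceil$-th largest simulated value. Its calibrated threshold $\hat\tau_\alpha$ is the one corresponding to this $t$.

**Theorem 1.** *Fix positive marginals. Let $\epsilon,\gamma>0$, $\ 0<\tau\le\hat\tau$ and $t\le r_\tau(\hat\tau)$. Every $S$ with these marginals and $\chi^2(S)>\hat\tau+\gamma$ satisfies*

$$\Pr[\mathcal U_{\tau,t}(S)=\mathsf{acc}]\le\frac12\exp\left(\frac{\epsilon N}{2}\left(1-\sqrt{1+\frac{4\gamma M_1M_0}{\hat\tau N^2}}\right)\sqrt{\frac{\hat\tau N_1N_0}{(N_1^2+N_0^2)N+2\hat\tau N_1N_0}}\right). \tag{5}$$

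*In particular, the γ error of Algorithm 1 with threshold $\hat\tau_\alpha\ge\tau_\alpha$ is at most the right side of (5) at $\hat\tau=\hat\tau_\alpha$.*

Appendix C contains the proof. The last assertion is Theorem 7 of KFS. One could also impose the threshold $\hat\tau_\alpha$ by redrawing the unit circle at that level. This is the case $\tau=\hat\tau=\hat\tau_\alpha$, $t=1$, so the theorem covers that convention as well.

Suppose that ε and γ are fixed, $\hat\tau_\alpha$ stays bounded, and each marginal is at least a fixed fraction of $N$. Then (5) is $\exp(-\Omega(\sqrt N))$, which is the rate announced by KFS.

For finite $m$, the threshold has to be the one the simulation produces. Indeed, for a fixed $\hat\tau$ the right side of (5) tends to zero as $\epsilon\to\infty$, while the chance that all $m$ simulated tables have larger radius than $S$ does not depend on ε. If $\hat\tau\ge\tau_\alpha$ is fixed in advance, Theorem 1 gives (5) with the additional term $\Pr[t>r_{\tau_\alpha}(\hat\tau)]$.

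## A. Proof of Lemma 1

Since $1+u=2M_1/N$ and $1-u=2M_0/N$, we have $w=1-u^2\in(0,1]$. Equation (1) says that $v^2=w\chi^2$. Therefore

$$R_\tau^2=u^2+v^2/\tau=1-w+w\chi^2/\tau,$$

which is (3).

It remains to check that the choice of map is immaterial. The conic is $v^2=\tau(1-u^2)$, the preimage of the unit circle under $V_\tau$. This map is invertible because the forms $c_{11}+c_{10}$ and $c_{11}N_0-c_{10}N_1$ are linearly independent. Any other admissible map is thus $V_\tau$ followed by a map $x\mapsto Lx+a$ of the unit circle onto itself, with $L$ necessarily invertible. Comparing the images of $x$ and $-x$ gives $\langle Lx,a\rangle=0$ for all unit vectors $x$. Hence $a=0$, and $L$ preserves norms. ∎

## B. Proof of Lemma 2

The column sums are fixed, so changing one record changes one of $c_{11},c_{10}$ by $\pm1$. Thus $V_\tau$ moves by

$$\pm\Big(\frac2N,\ 2\sqrt{\frac{N_0}{\tau NN_1}}\Big)\qquad\text{or}\qquad\pm\Big(\frac2N,\ -2\sqrt{\frac{N_1}{\tau NN_0}}\Big).$$

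By (4), the two squared lengths add up to $\Delta_\tau^2$. The triangle inequality now gives $|R_\tau(S)-R_\tau(S')|\le\Delta_\tau$. Shifting the density of $\mathrm{Lap}(\Delta_\tau/\epsilon)$ by at most $\Delta_\tau$ changes it by a factor of at most $e^\epsilon$, which proves privacy. ∎

## C. Proof of Theorem 1

Put $b=(1-w)\tau+w\hat\tau$, so that $0<b\le\hat\tau$. By (3), the hypotheses give $\sqrt\tau\,t\le\sqrt b$ and $\sqrt\tau\,R_\tau(S)\ge\sqrt{b+w\gamma}$. Hence

$$\frac{R_\tau(S)-t}{\Delta_\tau}\ \ge\ \frac{\sqrt{b+w\gamma}-\sqrt b}{\sqrt\tau\,\Delta_\tau}\ \ge\ \frac{\sqrt{\hat\tau+w\gamma}-\sqrt{\hat\tau}}{\sqrt{\hat\tau}\,\Delta_{\hat\tau}}\ >\ 0.$$

The second inequality holds because $\sqrt{x+w\gamma}-\sqrt x$ decreases in $x$, while $\tau\Delta_\tau^2$ increases in τ by (4). The test accepts exactly when its noise is at most $-(R_\tau(S)-t)$. So (2) yields

$$\Pr[\mathcal U_{\tau,t}(S)=\mathsf{acc}]\le\frac12\exp\Big(\frac{\epsilon}{\Delta_{\hat\tau}}\Big(1-\sqrt{1+w\gamma/\hat\tau}\Big)\Big).$$

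This is (5) once $w$ and $\Delta_{\hat\tau}$ are written out.

Given the marginals, the simulation in Algorithm 1 is independent of $S$ and of the noise in step 1. We may therefore condition on it and apply (5) with $\tau=\tau_\alpha$ and $\hat\tau=\hat\tau_\alpha$. The bound is the same for every $S$ with $\chi^2(S)>\hat\tau_\alpha+\gamma$, so averaging over $S$ and taking the supremum over $P$ bounds the γ error. ∎
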